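\documentclass[11pt,reqno]{amsart}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\hypersetup{colorlinks=true,linkcolor=black,citecolor=black,urlcolor=black}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Bas}{\mathcal{B}}
\newcommand{\BasC}{\mathcal{C}}
\newcommand{\supp}[1]{\Vdash_{#1}}
\newcommand{\enc}[1]{[\![#1]\!]}
\newcommand{\opder}{\vdash_{O}}
\newcommand{\sg}[1]{\vdash^{#1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\At}{\mathrm{At}}
\renewcommand{\emptyset}{\varnothing}

\title{Support, Search, and Admissibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

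\begin{document}

\begin{abstract}
Gheorghiu has shown that a propositional formula is supported in a base, in
the sense of Sandqvist's clauses, exactly when its Russell--Prawitz encoding
succeeds as a query against that base. Here bases are finite hereditary
Harrop programs with a quantifier ranging over an infinite set of atoms. We
give a simpler proof of this theorem. Say that a program \emph{admits} a
clause if all its extensions are closed under the rules the clause expresses.
Being admitted and being derivable satisfy the same recursive conditions,
exchanging places to the left of an implication, and so both can be matched
with support at once. The proof consists of one structural induction on
derivations and one on formulae. Identity and cut, on which the earlier
argument rests, are not used, and are recovered afterwards.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

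There are two ways to ask whether a logic program validates a rule $p \supset
q$. One may run the rule as a query: add $p$ to the program and search for
$q$. Or one may ask whether the program already obeys the rule: however it is
extended, if $p$ can be derived then so can $q$. The first question concerns
a single finite derivation, the second every extension of the program.

Questions of the second kind are the material of \emph{base-extension
semantics} (B-eS). In Sandqvist's B-eS for intuitionistic propositional
logic~\cite{Sandqvist}, a \emph{base} $\Bas$ supplies rules for atoms, and
whether $\Bas$ \emph{supports} a formula depends on what its extensions
derive. Questions of the first kind belong to \emph{logic programming} (LP),
understood as goal-directed proof-search~\cite{MNPS}.
Gheorghiu~\cite{Towards,Search} has connected the two. Taking bases to be
finite hereditary Harrop programs with quantification over an infinite set of
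atoms, he assigns a goal $\enc{\varphi}$ to each formula $\varphi$ and proves,
for every base $\Bas$, that
\[
  \supp{\Bas} \varphi \qquad\text{iff}\qquad \Bas \opder \enc{\varphi},
\]
with support on the left and successful search on the right.

How much proof theory does this require? The argument in~\cite{Towards}
prepares for its induction on $\varphi$ with five results, each resting on an
induction of its own: renaming and monotonicity, both preserving the height
of derivations; identity, by induction on size; cut, by a nested induction on
size and height; and an elimination form of the support clause for
implication. The longer treatment~\cite{Search}, in the version that allows
clauses with compound heads, dispenses with the last of these and retains the
other four.

We show that one preparatory induction is enough. The idea is to give the
second of our opening questions a judgement of its own. Write $P \sg{+} N$
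when $N$ succeeds as a goal, and $P \sg{-} N$ when every extension of $P$
obeys $N$ as a clause. A derivation can be replayed, step by step, in any
program whose extensions all obey the clauses it started from. It follows
that, for either sign $\eps$,
\[
  P \sg{\eps} N \supset A
  \qquad\text{iff}\qquad
  \text{$Q \opder A$ for every $Q \supseteq P$ with $Q \sg{-\eps} N$.}
\]
This is the shape of the support clauses, apart from the change of sign; and
the change of sign does no harm if we prove that \emph{both} judgements agree
with support. The proof needs no heights, no sizes, and no nested induction.
Every case of its induction on $\varphi$, save one direction for implication,
is a matter of unfolding.

The theorem and the encoding are Gheorghiu's, and the ingredients of our
proof have precedents. Admissible rules go back to Lorenzen~\cite{Lorenzen};
de~Campos Sanz et al.~\cite{SPS} compare them with B-eS, and Piecha et
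al.~\cite{PSS} exploit the correspondence between disjunction-free formulae
and higher-level rules. For atomic $N$ and $\eps = +$, the last display is the
counterpart of a lemma of Sandqvist~\cite{Sandqvist} (see
also~\cite[Lemma~4]{GPRR}). Programs were treated as Kripke worlds by
Miller~\cite{Miller89,Miller92}, whose method~\cite{Search} follows. Passing
between two judgements at each implication is familiar from normalisation by
evaluation~\cite{BS} and from semantic proofs of cut
elimination~\cite{Hermant,HL}. What we add is the choice of admissibility in
all extensions as the second judgement, which lets one lemma do all the work
on derivations and lets the induction on $\varphi$ do the rest. No result
from these sources is assumed.

\medskip
\noindent\textbf{Roadmap.}
Section~\ref{sec:lp} fixes the programming language, introduces
admissibility, and proves the replay lemma. Section~\ref{sec:bes} recalls
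support. Section~\ref{sec:main} proves the theorem. Section~\ref{sec:ext},
on which that proof does not depend, recovers identity and cut and carries
the argument over to compound heads.

\section{Logic Programming}
\label{sec:lp}

We begin with the language $\mathsf{hH}^2$ of~\cite{Towards}. Fix an infinite
set $\At$ of atoms, so that fresh ones are always available, and a disjoint
supply of variables $X$.

\begin{definition}[Programs and goals]
\label{def:lang}
\emph{Clauses} $D$ and \emph{goals} $G$ are given by
\begin{align*}
  D &\;::=\; A \;\mid\; G \supset A \;\mid\; D \cap D \;\mid\; \forall X\,D,\\
  G &\;::=\; A \;\mid\; D \supset G \;\mid\; G \cap G \;\mid\; G \cup G
      \;\mid\; \forall X\,G,
\end{align*}
with $A$ an atom or a variable. A \emph{program} is a finite set of closed
clauses. An \emph{extension} of a program $P$ is a program $Q \supseteq P$.
\end{definition}

Outside the grammars, $A$ and $B$ denote atoms, and every formula appearing
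in a judgement is closed. We abbreviate $P \cup \{D\}$ to $P, D$.

\begin{definition}[Elaboration]
\label{def:elab}
The set $[P]$ is the least superset of $P$ that contains $D_1$ and $D_2$
whenever it contains $D_1 \cap D_2$, and contains $D[A/X]$ for all $A \in
\At$ whenever it contains $\forall X\,D$. We write $[D]$ for $[\{D\}]$.
\end{definition}

Each step of elaboration has one premiss. Hence $[P] = \bigcup_{D \in P}
[D]$; an atom or an implication elaborates only to itself; and
\begin{equation}
\label{eq:elab}
\begin{aligned}
  {}[D_1 \cap D_2] &= \{D_1 \cap D_2\} \cup [D_1] \cup [D_2],\\
  {}[\forall X\,D] &= \{\forall X\,D\} \cup
     \textstyle\bigcup_{A \in \At} \bigl[D[A/X]\bigr].
\end{aligned}
\end{equation}
For a function $\sigma \colon \At \to \At$, let $F\sigma$ be the result of
applying $\sigma$ to each atom of the formula $F$. Since $(F[A/X])\sigma =
(F\sigma)[A\sigma/X]$, such a function sends steps of elaboration to steps of
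elaboration, and so $[D]\sigma \subseteq [D\sigma]$.

\begin{definition}[Operational semantics]
\label{def:op}
\emph{Derivability}, $P \opder G$, is the least relation closed under the
following rules:
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lll}
\textsc{Fact} & $P \opder A$ & if $A \in [P]$;\\
\textsc{Backchain} & $P \opder A$ & if $G \supset A \in [P]$ and $P \opder G$;\\
\textsc{And} & $P \opder G_1 \cap G_2$ & if $P \opder G_i$ for both $i$;\\
\textsc{Or} & $P \opder G_1 \cup G_2$ & if $P \opder G_i$ for some $i$;\\
\textsc{Augment} & $P \opder D \supset G$ & if $P, D \opder G$;\\
\textsc{Generic} & $P \opder \forall X\,G$ & if $P \opder G[A/X]$ for some fresh $A$.
\end{tabular}
\end{center}
In the last rule, \emph{fresh} means occurring in neither $P$ nor $G$.
\end{definition}

A compound goal can be concluded only by the rule for its main connective, so
the last four rules may also be read backwards.

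A derivation consults its clauses only at \textsc{Fact} and
\textsc{Backchain}, and all it wants from them is that a certain atom be
derivable. A program may meet that need without containing the clause.

\begin{definition}[Admissibility]
\label{def:admit}
A program $Q$ is \emph{closed under} a clause $D$ if $Q \opder A$ whenever
\begin{equation}
\label{eq:fires}
  A \in [D], \qquad\text{or}\qquad
  G \supset A \in [D] \text{ and } Q \opder G \text{ for some } G.
\end{equation}
A program $P$ \emph{admits} $D$ if every extension of $P$ is closed under
$D$.
\end{definition}

Two facts are immediate, and we use them freely. A program admits each of its
own members, by \textsc{Fact} and \textsc{Backchain}. And whatever a program
admits, its extensions admit.

\begin{example}
Let $p$, $q$, $r$ be distinct atoms. The program $\{p \supset q,\, q \supset
r\}$ admits $p \supset r$, since an extension that derives $p$ derives $r$ by
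backchaining twice. The empty program is closed under $p \supset q$, since it
does not derive $p$. But it does not admit $p \supset q$: its extension
$\{p\}$ derives $p$ and not $q$.
\end{example}

The next lemma is our only induction on derivations.

\begin{lemma}[Replay]
\label{lem:replay}
Let $\sigma \colon \At \to \At$. If $P \opder G$ and $Q$ admits $D\sigma$ for
every $D \in P$, then $Q \opder G\sigma$.
\end{lemma}

\begin{proof}
By induction on the derivation of $P \opder G$, for all $Q$ and $\sigma$.

\textsc{Fact}. Here $G = A \in [D]$ for some $D \in P$. Then $A\sigma \in
[D\sigma]$, and $Q$ is closed under $D\sigma$, so $Q \opder A\sigma$.

\textsc{Backchain}. Here $G = A$, with $G' \supset A \in [D]$ for some $D \in
P$ and premiss $P \opder G'$. Then $G'\sigma \supset A\sigma \in [D\sigma]$,
and $Q \opder G'\sigma$ by the induction hypothesis. As $Q$ is closed under
$D\sigma$, we have $Q \opder A\sigma$.

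\textsc{And}, \textsc{Or}. Apply the induction hypothesis and then the same
rule.

\textsc{Augment}. Here $G = D' \supset G'$, with premiss $P, D' \opder G'$.
The program $Q, D'\sigma$ admits $D\sigma$ for each $D \in P$, because it
extends $Q$, and it admits its own member $D'\sigma$. The induction
hypothesis gives $Q, D'\sigma \opder G'\sigma$, and \textsc{Augment} applies.

\textsc{Generic}. Here $G = \forall X\,G'$, with premiss $P \opder G'[A/X]$
and $A$ in neither $P$ nor $G'$. Take $B$ in neither $Q$ nor $G'\sigma$, and
let $\tau$ send $A$ to $B$ and agree with $\sigma$ elsewhere. Then $D\tau =
D\sigma$ for each $D \in P$, so the induction hypothesis for $Q$ and $\tau$
gives $Q \opder (G'\sigma)[B/X]$, and \textsc{Generic} applies.
\end{proof}

The last case is the usual treatment of an eigenvariable, as
in~\cite[Lemma~2.12]{Search}. Taking $\sigma$ to be the identity and $Q
\supseteq P$ gives \emph{monotonicity}: a goal derivable from a program is
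derivable from its extensions.

\section{Base-extension Semantics}
\label{sec:bes}

As in~\cite{Towards}, a \emph{base} is any program in the sense of
Definition~\ref{def:lang}. The formulae $\varphi, \psi$ to be interpreted are
built from atoms and $\bot$ by $\land$, $\lor$, and $\to$.

\begin{definition}[Support]
\label{def:support}
Support is defined by recursion on formulae using Sandqvist's
clauses~\cite{Sandqvist}, shown in Figure~\ref{fig:support}, in which $\BasC$
ranges over bases.
\end{definition}

\begin{figure}[ht]
\hrule\vspace{1mm}
\begin{align*}
  &\supp{\Bas} A &&\text{iff}\quad \Bas \opder A \tag{At}\\
  &\supp{\Bas} \bot &&\text{iff}\quad
     \text{$\supp{\Bas} A$ for all $A \in \At$} \tag{$\bot$}\\
  &\supp{\Bas} \varphi \land \psi &&\text{iff}\quad
     \text{$\supp{\Bas} \varphi$ and $\supp{\Bas} \psi$} \tag{$\land$}\\
  &\supp{\Bas} \varphi \lor \psi &&\text{iff}\quad
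     \text{for all $\BasC \supseteq \Bas$ and $A \in \At$,}\\
  & &&\qquad\text{$\varphi \supp{\BasC} A$ and $\psi \supp{\BasC} A$ imply
     $\supp{\BasC} A$} \tag{$\lor$}\\
  &\supp{\Bas} \varphi \to \psi &&\text{iff}\quad
     \varphi \supp{\Bas} \psi \tag{$\to$}\\
  &\varphi \supp{\Bas} \psi &&\text{iff}\quad
     \text{for all $\BasC \supseteq \Bas$, $\supp{\BasC} \varphi$ implies
     $\supp{\BasC} \psi$} \tag{Inf}
\end{align*}
\hrule
\caption{The support clauses.}
\label{fig:support}
\end{figure}

We have stated (Inf) for a single hypothesis, which is all that the other
clauses call on. Nothing about support is needed beyond its definition.

\section{Soundness and Completeness}
\label{sec:main}

Derivability applies to goals and admissibility to clauses. We compare them
on a class of formulae that are both. The class and the encoding into it are
taken from~\cite{Towards}.

\begin{definition}[Neutral formulae and encoding]
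\label{def:enc}
The \emph{neutral} formulae are given by
\[
  N \;::=\; A \;\mid\; N \supset A \;\mid\; N \cap N \;\mid\; \forall X\,N,
\]
with $A$ an atom or a variable. The closed neutral formula $\enc{\varphi}$ is
defined by
\begin{gather*}
  \enc{A} = A, \qquad \enc{\bot} = \forall X\,X, \qquad
  \enc{\varphi \land \psi} = \enc{\varphi} \cap \enc{\psi},\\
  \enc{\varphi \lor \psi} = \forall X\,
    \bigl(((\enc{\varphi} \supset X) \cap (\enc{\psi} \supset X))
    \supset X\bigr),\\
  \enc{\varphi \to \psi} = \forall X\,
    \bigl((\enc{\varphi} \cap (\enc{\psi} \supset X)) \supset X\bigr).
\end{gather*}
\end{definition}

Each production for $N$ is available in both grammars of
Definition~\ref{def:lang}. For closed neutral $N$ we may therefore write
\[
  P \sg{+} N \quad\text{for}\quad P \opder N,
  \qquad\qquad
  P \sg{-} N \quad\text{for}\quad \text{$P$ admits $N$}.
\]
We use $\eps$ for either sign and $-\eps$ for the other.

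\begin{lemma}[Unfolding]
\label{lem:unfold}
For every program $P$, both signs $\eps$, and all closed neutral formulae of
the forms shown:
\begin{enumerate}
\item[(a)] $P \sg{\eps} A$ iff $P \opder A$;
\item[(b)] $P \sg{\eps} N_1 \cap N_2$ iff $P \sg{\eps} N_1$ and
  $P \sg{\eps} N_2$;
\item[(c)] $P \sg{\eps} \forall X\,N$ iff $P \sg{\eps} N[A/X]$ for every atom
  $A$;
\item[(d)] $P \sg{\eps} N \supset A$ iff $Q \opder A$ for every
  $Q \supseteq P$ with $Q \sg{-\eps} N$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the sign $-$, part (a) is monotonicity, parts (b) and (c) follow
from~\eqref{eq:elab}, and part (d) is Definition~\ref{def:admit}.

For the sign $+$, part (a) is trivial and (b) is the rule \textsc{And}. In
(c), right to left is \textsc{Generic} at any fresh atom. Conversely, $P
\opder \forall X\,N$ comes from $P \opder N[B/X]$ with $B$ fresh. Apply
Lemma~\ref{lem:replay} with $Q = P$ and with $\sigma$ sending $B$ to $A$ and
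fixing all other atoms. In (d), the left side amounts to $P, N \opder A$. If
this holds and $Q \supseteq P$ admits $N$, then $Q$ admits every member of
$P, N$, so $Q \opder A$ by Lemma~\ref{lem:replay} with $\sigma$ the identity.
For the converse, take $Q = P, N$.
\end{proof}

The support clauses can now be read off the encoding.

\begin{theorem}[Soundness and Completeness; Gheorghiu~\cite{Towards}]
\label{thm:main}
For every base $\Bas$ and formula $\varphi$,
\[
  \supp{\Bas} \varphi \qquad\text{iff}\qquad \Bas \opder \enc{\varphi}.
\]
\end{theorem}

\begin{proof}
We prove by induction on the formula $\chi$ that, for all bases $\Bas$ and
both signs $\eps$,
\[
  \supp{\Bas} \chi \qquad\text{iff}\qquad \Bas \sg{\eps} \enc{\chi}.
\]
The theorem is the case $\eps = +$. Letters refer to the parts of
Lemma~\ref{lem:unfold}. For atoms the claim is (a); for $\bot$ it is (c) and
(a); and for conjunctions it is (b) and the induction hypothesis.

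For the other two cases, observe that if $\theta$ is an immediate subformula
of $\chi$, then (d), the induction hypothesis, (At), and (Inf) give, for
every base $\BasC$, every atom $A$, and either sign,
\begin{equation}
\label{eq:inf}
  \BasC \sg{\pm} \enc{\theta} \supset A
  \qquad\text{iff}\qquad \theta \supp{\BasC} A.
\end{equation}

\emph{Case $\chi = \varphi \lor \psi$.} By (c), (d), and (b), the judgement
$\Bas \sg{\eps} \enc{\chi}$ says that, for all $\BasC \supseteq \Bas$ and all
atoms $A$,
\[
  \text{$\BasC \sg{-\eps} \enc{\varphi} \supset A$ and
  $\BasC \sg{-\eps} \enc{\psi} \supset A$ imply $\BasC \opder A$.}
\]
By~\eqref{eq:inf}, this is clause ($\lor$).

\emph{Case $\chi = \varphi \to \psi$.} The same steps, with the induction
hypothesis for $\varphi$, show that $\Bas \sg{\eps} \enc{\chi}$ says that,
for all $\BasC \supseteq \Bas$ and all atoms $A$,
\begin{equation}
\label{eq:imp}
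  \text{$\supp{\BasC} \varphi$ and $\psi \supp{\BasC} A$ imply
  $\BasC \opder A$.}
\end{equation}
If $\varphi \supp{\Bas} \psi$, this holds: such a $\BasC$ supports $\psi$,
and hence $A$.

Conversely, assume~\eqref{eq:imp} for all $\BasC \supseteq \Bas$ and $A$, and
let $\Bas' \supseteq \Bas$ support $\varphi$. By the induction hypothesis,
$\Bas'$ admits $\enc{\varphi}$, and it suffices to show that $\Bas'$ admits
$D = \enc{\psi}$. So let $\BasC \supseteq \Bas'$, and suppose
that~\eqref{eq:fires} holds of $D$ and an atom $A$ with $Q = \BasC$. We must
show $\BasC \opder A$, for which we check the two hypotheses
of~\eqref{eq:imp}. First, $\BasC$ extends $\Bas'$, so it admits
$\enc{\varphi}$ and therefore supports $\varphi$. Second, let $Q \supseteq
\BasC$ support $\psi$. Then $Q$ admits $D$ by the induction hypothesis,
and~\eqref{eq:fires} still holds at $Q$ by monotonicity, so $Q \opder A$.
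Thus $\psi \supp{\BasC} A$, as required.
\end{proof}

\begin{corollary}
\label{cor:valid}
A formula $\varphi$ is supported in every base iff $\emptyset \opder
\enc{\varphi}$.
\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm:main} with monotonicity.
\end{proof}

That these formulae are the theorems of intuitionistic logic is a separate
result, due to Sandqvist~\cite{Sandqvist} and transferred to the present
bases in~\cite[Section~3]{Search}. We neither use nor reprove it.

\begin{remark}[Why no cut is needed]
Suppose one tries to remove a clause $N \supset A$ from a derivation, knowing
only that it is derivable. At a use of \textsc{Backchain} one then holds a
derivation of $N$ and a derivation of $A$ from $N$. Joining them is a new
cut, and this is the source of the nested induction. If instead the clause is
known to be admitted, the derivation of $N$ yields $A$ by definition. One
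must still pass from derivable to admitted, but for encoded formulae the
induction on $\chi$, which had to be carried out anyway, does this with no
further cases.
\end{remark}

\section{Cut and compound heads}
\label{sec:ext}

The identity and cut lemmas of~\cite{Towards} concern all neutral formulae,
and not only encoded ones. They too follow from
Lemmas~\ref{lem:replay} and~\ref{lem:unfold}, as the two halves of the
statement that the sign is immaterial.

\begin{corollary}[Identity and Cut]
\label{cor:cut}
Let $N$ be closed and neutral. Then $P \opder N$ iff $P$ admits $N$. In
particular, $N \in [P]$ implies $P \opder N$; and if $P \opder N$ and $Q, N
\opder G$, then $P \cup Q \opder G$.
\end{corollary}

\begin{proof}
Use induction on the number of connectives and quantifiers in $N$, for all
$P$. In each part of Lemma~\ref{lem:unfold}, the induction hypothesis makes
the right side independent of $\eps$, so the left side is too. Now if $N \in
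[P]$, then $[N] \subseteq [P]$, so $P$ admits $N$ and hence derives it. If $P
\opder N$, then $P$ admits $N$, so $P \cup Q$ admits every member of $Q, N$,
and Lemma~\ref{lem:replay} applies.
\end{proof}

Nor does the method depend on heads being atomic. The language
of~\cite{Search} allows clauses $G \supset D$, with three further steps of
elaboration:
\begin{gather*}
  G \supset (D_1 \cap D_2) \;\leadsto\; G \supset D_i, \qquad
  G \supset \forall X\,D \;\leadsto\; G \supset D[A/X],\\
  G \supset (G' \supset D) \;\leadsto\; (G \cap G') \supset D.
\end{gather*}
There $N \supset M$ may be counted as neutral whenever $N$ and $M$ are, and
implication can be encoded directly. Definitions~\ref{def:op}
and~\ref{def:admit} are kept as they stand.

\begin{proposition}
\label{prop:compound}
If bases are the programs of this larger language, Theorem~\ref{thm:main}
holds both for the encoding of Definition~\ref{def:enc} and for its variant
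with $\enc{\varphi \to \psi} = \enc{\varphi} \supset \enc{\psi}$.
\end{proposition}

\begin{proof}
The new steps have one premiss, commute with renaming of atoms, and apply
only to implications with compound heads. So the facts recorded after
Definition~\ref{def:elab} remain true, with `implication' read as
`implication with atomic head', and the proofs of Lemmas~\ref{lem:replay}
and~\ref{lem:unfold} and of Theorem~\ref{thm:main} apply unchanged. For the
variant only the case of implication differs. It is immediate from the
induction hypothesis once we know that
\[
  P \sg{\eps} N \supset M \qquad\text{iff}\qquad
  \text{$Q \sg{\eps} M$ for every $Q \supseteq P$ with $Q \sg{-\eps} N$.}
\]
For the sign $+$, repeat the proof of Lemma~\ref{lem:unfold}(d) with $M$ in
place of $A$. For the sign $-$, note that elaboration reaches an atomic head
by choosing conjuncts, instantiating quantifiers, and conjoining the
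antecedents it passes. Hence $[N \supset M]$ contains no atoms, and its
members with atomic head are, up to the bracketing of their bodies, the
clauses $N \supset A$ with $A \in [M]$ and $(N \cap G) \supset A$ with $G
\supset A \in [M]$. So $P$ admits $N \supset M$ iff every extension of $P$
that derives $N$ is closed under $M$. By monotonicity, this holds iff every
such extension admits $M$.
\end{proof}

In both languages the proof turns on \textsc{Augment}, which supplies the
extension $P, N$ in Lemma~\ref{lem:unfold}(d). Horn programs have no
hypothetical goals and are not closed under adding encoded formulae, so the
argument does not address the question about classical bases raised
in~\cite{Towards}.

\end{document}
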